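# An Exact Solution of Drift-Penalized Online Linear Optimization with Consequences for Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryabchenko, Attias and Roy (2026) reduce online convex optimization with delays to a delay-free game. In that game the player pays a linear loss plus $W$ times the distance to one of its earlier predictions. We solve the game for every known lag sequence and every weight, and more generally for every weighted graph of movement penalties. On a Euclidean ball of radius $R$ and sufficient dimension, the minimax regret is exactly $R\sqrt\Phi$. Here $\Phi$ is the least cost of an electrical network whose effective conductance at every time is at most one. For lag sequences, $\Phi$ also determines the minimax regret on every convex domain up to a universal constant.

The formula shows how far the reduction can be improved. With losses of norm at most $G$, $N$ rounds and a long constant lag $d$, the known bound $R\sqrt{2GWdN}$ improves to $R\sqrt{W^2dN}$ for $W\le G$ and to $R\sqrt{(2GW-G^2)dN}$ for $W\ge G$. Both leading constants are optimal. With the best base algorithm, the reduction's guarantee on such a ball is within a factor $1.273$ of the minimax delayed regret for every delay sequence. This factor cannot be lowered below $1.224$.

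## 1 Introduction

A learner with delayed feedback acts on outdated information, and the harm depends on how far its predictions move while the feedback is in transit. Ryabchenko, Attias and Roy (2026), henceforth RAR, turn this observation into a reduction. They order the rounds by arrival of feedback and bound the delayed regret by the *drift-penalized regret* of a delay-free base algorithm,
$$\sum_{n=1}^N\langle c_n,z_n-u\rangle+W\sum_{n=1}^N\|z_n-z_{n-\lambda_n}\|.$$
The lags $\lambda_n$ are determined by the delays, and their sum $\Lambda$ is the total delay. For $\|c_n\|\le G$ on a ball of radius $R$, their base algorithms with the best constant learning rate guarantee
$$R\sqrt{G^2N+2GW\Lambda}.\tag{1}$$

The reduction accepts any base algorithm. Its reach is therefore set by two questions: what is the value of the drift-penalized game, and how much larger is it than the value of the delayed game? Our contributions are the following.

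1. **Exact value (Sections 3 and 4.1).** For arbitrary pairwise movement penalties, the minimax regret on the ball is $R\sqrt\Phi$ (Theorem 4.1). We give both the algorithm and the adversary. For lags, the value on any domain of diameter $D$ lies between $D\sqrt\Phi/25$ and $D\sqrt\Phi$ (Theorem 4.3).

2. **Closed forms (Section 4.2).** We obtain the exact finite-horizon value for time-varying switching costs, and the sharp asymptotic value for a constant lag. The latter changes from quadratic to linear in $W$ at $W=G$, the weight used by the first-order reduction. See Table 1.

3. **Loss in the reduction (Section 5.1).** The worst-case ratio between the drift-penalized and delayed values lies in $[\sqrt{3/2},\sqrt\varphi]$, where $\varphi$ is the golden ratio. The ratio tends to one whenever delay dominates the regret (Theorem 5.2).

4. **Hidden lags (Section 5.2).** A converse reduction turns any delayed algorithm into a base algorithm at constant-factor cost. It gives the optimal rate in terms of total lag when the lags are revealed online. For $W\ll G$, the base algorithms of RAR miss this rate polynomially. For $W\gg G$, hiding the lags can itself cost a polynomial factor.

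**Related work.** The closest result is that of Abernethy et al. (2008). Without penalties, they show that the value on a ball of dimension at least three is $R(\sum_nG_n^2)^{1/2}$. Theorem 4.1 contains this case, and our adversary extends their choice of orthogonal losses. We know of no earlier exact value with a movement penalty.

Movement costs and losses with memory are studied by Andrew et al. (2013), Anava et al. (2015), Zhang et al. (2022) and Kumar et al. (2023). Qiu et al. (2026) and Jacobsen et al. (2026) reduce delays to time-varying movement costs. Their bounds cover dynamic and interval regret and grow with the sum of the movement weights. Prediction drift was used for delays by Joulani et al. (2016), and fixed-delay rates go back to Weinberger and Ordentlich (2002).

We handle constraints by the projection argument of Cutkosky and Orabona (2018), in the norm-preserving form of Cutkosky (2020). Completing squares in innovations is a technique from $H^\infty$ estimation (Hassibi et al., 1999). Having one condition per time cut parallels the distance formula of Arveson (1975). Flow–potential duality is classical (Doyle and Snell, 1984), and Ghosh et al. (2008) study related network design programs.

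**Table 1.** Squared regret divided by $R^2$. The constant-lag rows give leading terms for fixed $W/G$ and $1\ll d\ll N$. The weights $\ell_n\le w_n$ are defined in Corollary 4.4.

| Penalty | Gradient descent bound | Minimax value (this work) |
|---|---|---|
| Consecutive rounds, weights $w_n$ | $\sum_n(G_n^2+2G_nw_{n+1})$ | $\sum_n(G_n^2+2G_n\ell_{n+1})$ |
| Lag $d$, $W\le G$ | $2GWdN$ | $W^2dN$ |
| Lag $d$, $W\ge G$ | $2GWdN$ | $(2GW-G^2)dN$ |
| Any lag sequence | $G^2N+2GW\Lambda$ | $\Phi$ |

## 2 Problem Setting

All norms are Euclidean. The domain $\mathcal K\subseteq R\mathbb B^k$ is nonempty, closed and convex, with diameter $D$.

**The game.** A *penalty graph* is a set $E$ of pairs $e=(m,n)$ with $1\le m<n\le N$, together with weights $w_e>0$ and loss bounds $G_n>0$. Write $\Delta_ez=z_m-z_n$. An oblivious adversary chooses vectors with $\|c_n\|\le G_n$. In round $n$ the player chooses $z_n\in\mathcal K$ and then sees $c_n$. The regret and the value are
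$$\mathfrak R(u)=\sum_n\langle c_n,z_n-u\rangle+\sum_ew_e\|\Delta_ez\|,\qquad \mathcal V=\inf_{\text{player}}\ \sup_{c,\ u\in\mathcal K}\mathbb E\,\mathfrak R(u).$$
Except in Section 5.2, the player knows the penalty graph. This only strengthens the lower bounds.

Feedback does not depend on the predictions, and $\mathfrak R(u)$ is convex in them. A randomized player can therefore be replaced by its mean, so lower bounds need only be proved for deterministic players.

**Lags.** Given $\lambda_n\in\{0,\dots,n-1\}$, put $\pi(n)=n-\lambda_n$. The *lag game* has edges $(\pi(n),n)$ for $\lambda_n>0$, with $w_e=W$ and $G_n=G$. Its graph is a forest whose roots are the rounds with $\lambda_n=0$.

**Notation.** Let $\nu_j$ count the edges $(m,n)$ with $m\le j<n$, with $\nu_0=0$ and $\nu_{\max}=\max_j\nu_j$. For lags, $\sum_j\nu_j=\sum_n\lambda_n=\Lambda$.

**Results used from RAR.** Consider a delayed game with $T$ rounds and $G$-Lipschitz convex losses. Number the predictions by arrival of their feedback. Let $\lambda_n$ count the observations that arrive strictly between prediction $n$ and its own feedback. Thus prediction $n$ is made after exactly $\pi(n)-1$ observations. Set $N=T$.

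- **(R1)** $\Lambda$ is the total delay, and $\nu_{\max}$ is the maximum backlog $\sigma_{\max}$ (their Theorem 3.4 and Lemma 3.6).
- **(R2)** With non-increasing rates and $1/\eta_0=0$, online mirror descent (OMD) and proximal follow-the-regularized-leader (P-FTRL) satisfy the following bound in any lag game (their Theorem 4.1):
$$\mathfrak R(u)\le\sum_n\tfrac{1/\eta_n-1/\eta_{n-1}}2\|z_n-u\|^2+\sum_n\eta_n\big(\tfrac12G^2+GW\nu_n\big).$$
- **(R3)** Their first-order wrapper has regret at most $\mathfrak R(u)$ with $W=G$. It yields a deterministic algorithm with regret $O(GD\sqrt{T+\Lambda})$ for unknown delays (their Theorem 5.2 and Corollary 5.3).
- **(R4)** Suppose $r\mathbb B^k\subseteq\mathcal K$ and the losses are bounded by $M$ in absolute value. Their bandit wrapper with radius $\delta\le r$ produces $\|c_n\|\le kM/\delta$. Its expected regret is at most $\mathbb E\,\mathfrak R(u)+6GR\delta T/r$, with $W=G$ (their Theorem 5.6).

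## 3 Electrical Network Model for Drift

### 3.1 Conductances and Flows

Join each round $n$ to a ground vertex by a conductance $g_n>0$, and give each edge $e$ a conductance $\kappa_e>0$. At time $j$, we disconnect the earlier rounds from the ground and hold rounds $1,\dots,j$ at potential one.

**Definition 3.1 (Network cost).** The effective conductance at time $j$ is
$$C_j=\min\Big\{\sum_{n\ge j}g_nh_n^2+\sum_e\kappa_e(\Delta_eh)^2:\ h\in\mathbb R^N,\ h_1=\dots=h_j=1\Big\},$$
with unique minimizer $h^j$. The conductances are *admissible* if $C_j\le1$ for all $j$. Define
$$\Phi=\inf_{\text{admissible }(g,\kappa)}\Big(\sum_n\frac{G_n^2}{g_n}+\sum_e\frac{w_e^2}{\kappa_e}\Big).$$

A *flow* $F$ assigns a scalar or vector $F_n$ to each ground connection and $F_e$ to each edge. Its net outflow at $n$ is
$$a_n(F)=F_n+\sum_{e=(n,\cdot)}F_e-\sum_{e=(\cdot,n)}F_e.$$
Its value and energy are
$$\operatorname{val}(F)=\sum_nF_n=\sum_na_n(F),\qquad \mathcal E(F)=\sum_n\frac{\|F_n\|^2}{g_n}+\sum_e\frac{\|F_e\|^2}{\kappa_e}.$$
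Collecting coefficients gives
$$\sum_n\langle a_n(F),z_n\rangle=\sum_n\langle F_n,z_n\rangle+\sum_e\langle F_e,\Delta_ez\rangle.\tag{2}$$
A *$j$-flow* is a scalar flow with $F_n=0$ for $n<j$ and $a_n(F)=0$ for $n>j$. Such flows certify lower bounds on $\Phi$.

**Lemma 3.2.** Let $F^j$ be a $j$-flow for each $j$. If $\sum_j(F^j_n)^2\le G_n^2$ and $\sum_j(F_e^j)^2\le w_e^2$ for all $n$ and $e$, then $\Phi\ge\sum_j\operatorname{val}(F^j)^2$.

*Proof.* Fix admissible conductances. We have $\operatorname{val}(F^j)=\sum_na_n(F^j)h^j_n$. By (2) and Cauchy–Schwarz, $\operatorname{val}(F^j)^2\le C_j\mathcal E(F^j)\le\mathcal E(F^j)$. Sum over $j$. ∎

For admissible conductances, put $\gamma_j=g_j+1-C_j\ge g_j$. Define the *current* $J^j$ by
$$J^j_n=0\ \ (n<j),\qquad J^j_j=\gamma_j,\qquad J^j_n=g_nh^j_n\ \ (n>j),\qquad J^j_e=\kappa_e\Delta_eh^j.$$

**Lemma 3.3.** $J^j$ is a $j$-flow with $\operatorname{val}(J^j)=1$ and $\mathcal E(J^j)\ge1$.

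*Proof.* The equations $a_n(J^j)=0$ for $n>j$ are the optimality conditions for $h^j$. By (2), $\operatorname{val}(J^j)=\sum_na_n(J^j)h_n^j=C_j-g_j+\gamma_j=1$. Finally, $\mathcal E(J^j)=C_j-g_j+\gamma_j^2/g_j\ge1$. ∎

### 3.2 Lag Forests

In a lag game, write $\kappa_n$ for the conductance of $(\pi(n),n)$. Define, backwards in $n$,
$$S_n=\sum_{m\text{ child of }n}s_m,\qquad \theta_n=\frac{\kappa_n}{\kappa_n+g_n+S_n},\qquad s_n=\theta_n(g_n+S_n)=\kappa_n(1-\theta_n),$$
with $\theta_n=s_n=0$ at roots. At other rounds, $1/s_n=1/\kappa_n+1/(g_n+S_n)$.

**Lemma 3.4.** In a lag game, $h^j_n=\theta_nh^j_{\pi(n)}$ for $n>j$, and
$$C_j=g_j+\sum_{m:\ \pi(m)\le j<m}s_m.$$

*Proof.* Minimize over $h_N,h_{N-1},\dots,h_{j+1}$ in turn. At a non-root $n$, the remaining terms involving $h_n$ are $\kappa_n(h_{\pi(n)}-h_n)^2+(g_n+S_n)h_n^2$. Their minimum is $s_nh_{\pi(n)}^2$, attained at $h_n=\theta_nh_{\pi(n)}$. At a root, the minimum is zero, attained at $h_n=0$. ∎

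## 4 Minimax Regret with Drift Penalization

### 4.1 The Value of the Game

**Theorem 4.1.** For every penalty graph, $\mathcal V\le R\sqrt\Phi$. If $\mathcal K=R\mathbb B^k$ and $k\ge\nu_{\max}+3$, then
$$\mathcal V=R\sqrt\Phi.$$

Both sides use the currents $J^j$. The adversary sends a new orthogonal vector $\xi_j$ along $J^j$ in each round $j$. The player decomposes the observed losses as if they had been generated this way.

> **Algorithm 1.** *Parameters:* admissible conductances and a rate $\eta>0$.
>
> For $n=1,\dots,N$:
> 1. Set $y_n=-\eta\sum_{j<n}(1-h_n^j)\xi_j$. Predict its projection $z_n$ onto $\mathcal K$.
> 2. Receive $c_n$. If $\langle c_n,y_n-z_n\rangle\ge0$, set $\hat c_n=c_n$. Otherwise let $\hat c_n$ be the component of $c_n$ orthogonal to $y_n-z_n$.
> 3. Set $\xi_n=\gamma_n^{-1}\big(\hat c_n-g_n\sum_{j<n}h_n^j\xi_j\big)$.

**Lemma 4.2.** For all loss vectors and all $u\in\mathcal K$, Algorithm 1 satisfies
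$$\mathfrak R(u)\le\frac{\|u\|^2}{2\eta}+\frac\eta2\Big(\sum_n\frac{\|c_n\|^2}{g_n}+\sum_e\frac{w_e^2}{\kappa_e}\Big).$$

For lags, the algorithm needs only a constant number of vector operations and one projection per round. Indeed, with $v_n=-\eta\sum_{j\le n}\xi_j$, Lemma 3.4 gives
$$y_n=(1-\theta_n)v_{n-1}+\theta_ny_{\pi(n)},\qquad v_n=v_{n-1}+\frac{g_n(y_n-v_{n-1})-\eta\hat c_n}{\gamma_n}.$$
When $C_n=1$, the second formula is the gradient step $v_n=y_n-\eta\hat c_n/g_n$. The first formula pulls each iterate toward the one it will be compared with.

For lags, neither the dimension nor the shape of the domain affects the rate.

**Theorem 4.3.** In every lag game, on every domain and in every dimension,
$$D\sqrt\Phi/25\le\mathcal V\le D\sqrt\Phi.$$

The proofs are in Appendix A.

### 4.2 Closed Forms

**Corollary 4.4 (Switching costs).** Let the edges be $(n-1,n)$ with weights $w_n$. Set $\ell_{N+1}=0$ and $\ell_n=\min\{w_n,G_n+\ell_{n+1}\}$ for $2\le n\le N$. Then
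$$\Phi=\sum_{n=1}^N\big(G_n^2+2G_n\ell_{n+1}\big).$$

Thus an expensive move is charged only the cost of waiting for a cheaper one.

For a constant lag, define
$$\chi_d(\omega)=\inf_{x>0}\,(1+dx)\Big(1+\frac{\omega^2}{x(1+x)}\Big),\qquad H(\omega)=\begin{cases}\omega^2,&\omega\le1,\\2\omega-1,&\omega\ge1.\end{cases}$$

**Corollary 4.5 (Constant lag).** Let $\lambda_n=\min\{d,n-1\}$ with $d\ge1$, and put $\omega=W/G$. Then
$$\big(N-2d(1+\omega)\big)\chi_d(\omega)\le\Phi/G^2\le N\chi_d(\omega).$$
Moreover, $1+dH(\omega)\le\chi_d(\omega)\le2(1+dH(\omega))$, and $\chi_d(\omega)/d\to H(\omega)$ as $d\to\infty$.

Bound (1) corresponds to $1+2\omega d$ in place of $\chi_d(\omega)$. The two agree at $d=1$. For long lags, (1) loses a factor $\sqrt2$ at $W=G$ and a factor $\sqrt{2G/W}$ for $W<G$. The proofs are in Appendix B.

## 5 Consequences for the Reduction

Proofs for this section are in Appendix C.

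### 5.1 Known Delays

Fix a delay sequence and its lags. Let $\mathcal V^{\rm del}$ be the minimax regret with gradient feedback over all algorithms that know the delays. Define
$$\Psi=\min\Big\{\sum_n\frac1{p_n}:\ p_n>0,\ \sum_{n:\ \pi(n)\le j\le n}p_n\le1\text{ for all }j\Big\}.$$

**Lemma 5.1.**

(a) In the lag game, $\sqrt\Phi\le G\sqrt N+W\sqrt\Psi$.

(b) If $W=G$, then $\Phi\le\varphi G^2\Psi$, where $\varphi=(1+\sqrt5)/2$.

(c) If $\mathcal K=R\mathbb B^k$ and $k\ge\sigma_{\max}+3$, then $\mathcal V^{\rm del}\ge GR\sqrt\Psi$.

**Theorem 5.2.** Let $\mathcal K=R\mathbb B^k$, $k\ge\sigma_{\max}+3$ and $W=G$. For every delay sequence,
$$\mathcal V^{\rm del}\le\mathcal V\le\min\big\{\sqrt\varphi\,\mathcal V^{\rm del},\ \mathcal V^{\rm del}+GR\sqrt T\big\}.$$
The factor $\sqrt\varphi$ cannot be replaced by a number below $\sqrt{3/2}$.

The bandit wrapper operates in the regime where the loss vectors are much larger than the drift weight. There, Lemma 5.1(a) gives the following.

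**Corollary 5.3.** In the setting of (R4) with known delays, the bandit wrapper around Algorithm 1, suitably tuned, has expected regret at most
$$GR\sqrt\Psi+5R\sqrt{GMk/r}\;T^{3/4}.$$

By Lemma 5.1(c), the first term is unavoidable on a ball of sufficient dimension, even with gradient feedback.

### 5.2 Hidden Lags

In the protocol of RAR, the player learns $\lambda_n$ and $\nu_n$ only after round $n$. We call such lags *hidden*.

Put $Z_j=\{n:\pi(n)=j\}$. The *schedule of $\lambda$* is the delayed game that, for $j=1,\dots,N$, requests the predictions in $Z_j$ in increasing order and then reveals the feedback for prediction $j$. Any delayed game with these lags has this form, up to the order of requests within each $Z_j$.

**Theorem 5.4 (Converse reduction).** Let $\mathcal A$ be a deterministic algorithm for unknown delays. Let $\mathcal R_{\mathcal A}(\lambda)$ be its worst-case regret on the schedule of $\lambda$, over linear losses of norm at most one. There is an algorithm for hidden lags that, for every $\lambda$, satisfies
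$$\mathfrak R(u)\le10W\,\mathcal R_{\mathcal A}(\lambda)+GD\sqrt{2N}\le(10W+4G)\,\mathcal R_{\mathcal A}(\lambda).$$

**Corollary 5.5.** Let $d\ge1$ be an integer and $N\ge4d(1+W/G)$. On every domain, the minimax regret over hidden lag sequences with $\Lambda\le dN$ is
$$\Theta\Big(D\sqrt{N\big(G^2+d\min\{W^2,GW\}\big)}\Big).$$

The improvement over (1) requires a different algorithm.

**Theorem 5.6.** Let $L$ be a positive integer, $N=8L^3$, $\lambda_n=\min\{L^2,n-1\}$, $G=1$, $W=1/L$ and $\mathcal K=[-1,1]$. Then $\mathcal V\le2\sqrt N$. Yet for every fixed non-increasing rate sequence, OMD and P-FTRL started at $0$ have worst-case regret at least $N^{2/3}/8$.

For large weights, the player must know the lags to attain the value of each individual sequence.

**Theorem 5.7.** Let $N=3L+1$, $W\le GL$ and $\mathcal K=R\mathbb B^k$ with $k\ge4$. There is a family of lag sequences, each with $\mathcal V\le2GR\sqrt N$, on which every algorithm for hidden lags has worst-case expected regret at least $R\sqrt{GWL/2}$.

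## 6 Discussion and Future Work

For convex Lipschitz losses, passing from delay to drift loses very little. The room for improvement lies in the base algorithm, and $\Phi$ measures it exactly when the lags are known.

Three questions are left unresolved here. We have not located the worst-case ratio within $[\sqrt{3/2},\sqrt\varphi]$. For hidden lags, Corollary 5.5 determines the rate but not its constant. Finally, our analysis does not cover the strongly convex version of the reduction, whose objective contains an additional negative quadratic term.

## A The Value of the Game: Proofs

### A.1 Proof of Lemma 4.2

**Removing the constraint.** We have $\|\hat c_n\|\le\|c_n\|$ and
$$\langle c_n,z_n-u\rangle\le\langle\hat c_n,y_n-u\rangle.$$
This is immediate when $\hat c_n=c_n$. Otherwise $\hat c_n=c_n+t(y_n-z_n)$ with $t>0$, and orthogonality gives
$$\langle\hat c_n,y_n-u\rangle=\langle\hat c_n,z_n-u\rangle=\langle c_n,z_n-u\rangle+t\langle y_n-z_n,z_n-u\rangle.$$
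The last term is nonnegative because $z_n$ is the projection of $y_n$.

Projection also gives $\|\Delta_ez\|\le\|\Delta_ey\|$. Define a flow by $F_n=\hat c_n$ and $F_e=w_e\Delta_ey/\|\Delta_ey\|$, with $0/0=0$. By (2),
$$\mathfrak R(u)\le\sum_n\langle a_n(F),y_n\rangle-\langle\operatorname{val}(F),u\rangle.\tag{3}$$

**Removing one current at a time.** Put $Q(F)=\mathcal E(F)-\|\operatorname{val}(F)\|^2$. Suppose a flow $F'$ has $F'_n=0$ for all $n\le j$. Expanding the squares and using (2) and Lemma 3.3 gives
$$Q(F'+\xi J^j)=Q(F')+2\sum_{n>j}(h_n^j-1)\langle\xi,a_n(F')\rangle+\|\xi\|^2\big(\mathcal E(J^j)-1\big).\tag{4}$$
The last term is nonnegative.

Let $F^{(j)}=F-\sum_{i\le j}\xi_iJ^i$. Step 3 of the algorithm says that $F^{(j)}_n=0$ for $n\le j$. Since $J^i$ is an $i$-flow, $a_n(F^{(j)})=a_n(F)$ for $n>j$. Apply (4) to $F^{(j-1)}=F^{(j)}+\xi_jJ^j$ and sum over $j$:
$$Q(F)\ge Q(F^{(N)})+\frac2\eta\sum_n\langle a_n(F),y_n\rangle.$$
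Here $Q(F^{(N)})\ge0$, because $F^{(N)}$ has value zero. Substituting in (3),
$$\mathfrak R(u)\le\frac\eta2\mathcal E(F)-\frac\eta2\|\operatorname{val}(F)\|^2-\langle\operatorname{val}(F),u\rangle\le\frac\eta2\mathcal E(F)+\frac{\|u\|^2}{2\eta}.$$
The lemma follows from $\|F_n\|\le\|c_n\|$ and $\|F_e\|\le w_e$. ∎

### A.2 Proof of Theorem 4.1

The upper bound follows from Lemma 4.2 by optimizing $\eta$ and the conductances. The adversary uses the multipliers of the network program.

**Lemma A.1.** For every $\varepsilon>0$, there are admissible conductances and numbers $\mu_j\ge0$ such that $\mu_j=0$ unless $C_j=1$, and
$$g_n^2\sum_{j\le n}\mu_j(h_n^j)^2\le G_n^2,\qquad\kappa_e^2\sum_j\mu_j(\Delta_eh^j)^2\le w_e^2,\qquad\sum_j\mu_j\ge\Phi-\varepsilon.$$

*Proof.* Add $\delta\sum_e\kappa_e$ to the cost in Definition 3.1, where $\delta>0$. Small conductances are admissible, and admissibility implies $g_n\le C_n\le1$. The admissible sublevel sets are therefore compact subsets of the open orthant. Hence a minimizer exists, and its value $\Phi_\delta$ tends to $\Phi$ as $\delta\to0$.

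Each $C_j$ is smooth and homogeneous of degree one. By the envelope theorem,
$$\partial C_j/\partial g_n=\mathbb I(n\ge j)(h_n^j)^2,\qquad\partial C_j/\partial\kappa_e=(\Delta_eh^j)^2.$$
Every $C_j$ has a strictly negative derivative in the direction $-(g,\kappa)$. The Mangasarian–Fromovitz condition thus holds, and there are Karush–Kuhn–Tucker (KKT) multipliers $\mu_j\ge0$ with $\mu_j(C_j-1)=0$ and
$$\frac{G_n^2}{g_n^2}=\sum_{j\le n}\mu_j(h_n^j)^2,\qquad\frac{w_e^2}{\kappa_e^2}=\delta+\sum_j\mu_j(\Delta_eh^j)^2.$$
This proves the first two inequalities. Multiply these equations by $g_n$ and $\kappa_e$ respectively and add them:
$$\sum_j\mu_j=\sum_j\mu_jC_j\ge\Phi-\delta\sum_e\kappa_e.$$
Finally, $\delta\sum_e\kappa_e\le\Phi_\delta-\Phi\to0$. ∎

**The adversary.** Fix a deterministic player and the data of Lemma A.1. We construct $F=\sum_j\xi_jJ^j$ and use the losses $c_n=F_n$. The loss $c_n$ depends only on $\xi_1,\dots,\xi_n$.

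Suppose $\xi_1,\dots,\xi_{j-1}$ have been chosen, so that $z_1,\dots,z_j$ are determined. Put $X_n=\sum_{i<j}h_n^i\xi_i$. Let $B$ be the set of rounds $m<j$ joined by an edge to $\{j,\dots,N\}$. Then $|B|\le\nu_{j-1}$.

For every $n\ge j$, the optimality conditions for $h^1,\dots,h^{j-1}$ give
$$g_nX_n+\sum_{m\text{ adjacent to }n}\kappa_{\{m,n\}}(X_n-X_m)=0.$$
This system is strictly diagonally dominant in the unknowns $(X_n)_{n\ge j}$. Hence they all lie in $U=\operatorname{span}\{X_m:m\in B\}$.

Since $k\ge\nu_{\max}+3$, we can choose $\xi_j$ of norm $\sqrt{\mu_j}$ orthogonal to
$$U,\qquad\sum_{i<j}\xi_i,\qquad\text{and}\qquad\sum_{n\le j}a_n(J^j)z_n.\tag{5}$$

**Feasibility.** The current $J^j$ is supported on ground connections $n\ge j$ and on edges $(m,n)$ with $n>j$. On these, the flow $\sum_{i<j}\xi_iJ^i$ equals $g_nX_n$ and $\kappa_e(X_m-X_n)$ respectively. Both lie in $U$. Thus squared norms add on every connection and edge.

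Moreover, $\gamma_j=g_j$ whenever $\mu_j>0$. Lemma A.1 now gives $\|F_n\|\le G_n$ and $\|F_e\|\le w_e$.

**Regret.** By (2) and (5), the player's total cost is at least
$$\sum_n\langle a_n(F),z_n\rangle=\sum_j\Big\langle\xi_j,\sum_{n\le j}a_n(J^j)z_n\Big\rangle=0.$$
Also, $\sum_nc_n=\sum_j\xi_j$ has squared norm $\sum_j\mu_j\ge\Phi-\varepsilon$. The best comparator therefore gives regret at least $R\sqrt{\Phi-\varepsilon}$. The player is deterministic, so these losses can be fixed before the game. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 4.3

For the upper bound, translate $\mathcal K$ to contain the origin and take $R=D$. For the lower bound, we replace orthogonal vectors by random signs and discard increments that could violate a norm bound.

Take the data of Lemma A.1, and put
$$\alpha_n^2=\sum_{j\le n}\mu_j(h_n^j)^2,\qquad\beta_n^2=\sum_{j<n}\mu_j(h^j_{\pi(n)})^2.$$
Lemmas 3.4 and A.1 give $g_n\alpha_n\le G$, $s_n\beta_n\le W$ and $\alpha_n^2=\theta_n^2\beta_n^2+\mu_n$. At non-roots,
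$$\beta_n^2=\alpha_{\pi(n)}^2+\sum_{\pi(n)<j<n}\mu_j.$$

**Construction.** Let $\xi_j=\pm\sqrt{\mu_j}$ be independent and symmetric. Define scalars $X_n,Y_n$ in increasing order of $n$.

- At a root, set $X_n=0$. Otherwise start from $Y_{\pi(n)}$. For $j=\pi(n)+1,\dots,n-1$, add $\xi_j$ if the current absolute value is at most $2\beta_n$. Call the result $X_n$.
- Set $Y_n=\theta_nX_n+\xi_n\,\mathbb I(|\theta_nX_n|\le2\alpha_n)$.

By induction, $|X_n|\le3\beta_n$ and $|Y_n|\le3\alpha_n$. Each decision to add $\xi_j$ depends only on earlier signs. By the same induction, every intermediate value of $X_n$ has second moment at most $\beta_n^2$, and $\mathbb EY_n^2\le\alpha_n^2$. By Chebyshev's inequality, each increment is accepted with probability at least $3/4$.

Define $F_n=g_nY_n/3$ and $F_{(\pi(n),n)}=s_nX_n/3$. These are bounded by $G$ and $W$ respectively, and
$$3a_n(F)=(g_n+S_n)(Y_n-\theta_nX_n)+\sum_{m\text{ child of }n}s_m(X_m-Y_n).\tag{6}$$
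The right side is a combination of accepted increments $\xi_j$ with $j\ge n$. Hence $\mathbb E[a_n(F)\mid\xi_1,\dots,\xi_{n-1}]=0$.

**Regret.** Let $b$ be a unit vector along a diameter of $\mathcal K$, and use $c_n=F_nb$. By (2), the player's cost is at least $\sum_na_n(F)\langle b,z_n\rangle$. This has mean zero, since $z_n$ depends only on $\xi_1,\dots,\xi_{n-1}$.

Summing (6) gives $P:=3\operatorname{val}(F)=\sum_jA_j\xi_j$. By Lemma 3.4, $A_j$ is a combination of acceptance indicators with nonnegative weights summing to $C_j$. Thus $A_j\in[0,1]$ is predictable, and $\mathbb EA_j\ge3/4$ whenever $\mu_j>0$.

Write $\bar\mu=\sum_j\mu_j$. Then $\mathbb EP=0$ and $\mathbb EP^2\ge\frac9{16}\bar\mu$. The $j$-th increment increases the fourth moment by at most $6\mu_j\sum_{i<j}\mu_i+\mu_j^2$, so $\mathbb EP^4\le3\bar\mu^2$. Hölder's inequality gives
$$\mathbb E|P|\ge\frac{(\mathbb EP^2)^{3/2}}{(\mathbb EP^4)^{1/2}}\ge\frac{27}{64\sqrt3}\sqrt{\bar\mu}.$$
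Against the better endpoint of the diameter, the expected regret is at least $\frac D6\mathbb E|P|\ge D\sqrt{\bar\mu}/25$. Let $\varepsilon\to0$. ∎

## B Closed Forms: Proofs

### B.1 Proof of Corollary 4.4

**Lower bound.** Put $\ell_1=0$ and $\mu_j=(G_j+\ell_{j+1})^2-\ell_j^2\ge0$. Define a $j$-flow by injecting $\sqrt{\mu_j}$ at round $j$. At each $n\ge j$, send the fraction $G_n/(G_n+\ell_{n+1})$ of the amount present to the ground, and send the rest to $n+1$.

By induction, the squares of the amounts present at $n$ sum to $\ell_n^2+\mu_n=(G_n+\ell_{n+1})^2$. The squared loads are therefore $G_n^2$ on the ground connection and $\ell_{n+1}^2\le w_{n+1}^2$ on the next edge. Lemma 3.2 gives
$$\Phi\ge\sum_j\mu_j=\sum_n(G_n^2+2G_n\ell_{n+1}).$$

**Upper bound.** Start a new block at each $n\ge2$ with $\ell_n=w_n$. On the ball, run projected gradient descent from the origin, updating once per block.

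Consider a block $[a,b]$, and put $B=\sum_{n=a}^bG_n$. Its total loss vector has norm at most $B$, and the following move costs at most $\eta B\ell_{b+1}$. Hence
$$\mathfrak R(u)\le\frac{R^2}{2\eta}+\frac\eta2\sum_{\text{blocks}}\big(B^2+2B\ell_{b+1}\big).$$
Within a block, $\ell_{n+1}=G_{n+1}+\dots+G_b+\ell_{b+1}$. The last sum therefore equals $\sum_n(G_n^2+2G_n\ell_{n+1})$. Optimize $\eta$ and apply Theorem 4.1 in dimension four. ∎

### B.2 Proof of Corollary 4.5

Rescale so that $G=1$. Each round $n\ge2$ has at most one child, namely $n+d$, and $\nu_j\le d$.

**Upper bound.** Given $x>0$, set $g_n=g=1/(1+dx)$ and $\kappa_n=gx(1+x)$. Backward induction gives $s_n\le gx$, because
$$\frac1{gx(1+x)}+\frac1{g+gx}=\frac1{gx}.$$
Thus $C_j\le g+dgx=1$. The cost is at most $N(1+dx)\big(1+\frac{\omega^2}{x(1+x)}\big)$.

**Lower bound.** By continuity, choose $x>0$ with
$$\omega^2=\frac{dx^2(1+x)^2}{1+2x+dx^2}.$$
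Since $d\ge1$, we have $x\le\omega$. Put $\theta=x/(1+x)$ and $\alpha^2=(1+2x)/(1+2x+dx^2)$.

Set $F^j_n=\alpha\theta^{\lceil(n-j)/d\rceil}$ for $n\ge j$. On the edge into $n>j$, send $F_n^j+F_{n+d}^j+\cdots$, which is at most $(1+x)F_n^j$. All other entries are zero. This is a $j$-flow.

Since $\sum_{i\ge1}\theta^{2i}=x^2/(1+2x)$, the squared loads on ground connections and edges are at most
$$\alpha^2\Big(1+\frac{dx^2}{1+2x}\Big)=1\qquad\text{and}\qquad\alpha^2(1+x)^2\frac{dx^2}{1+2x}=\omega^2.$$
With $L_j=\lfloor(N-j)/d\rfloor$, we have $\operatorname{val}(F^j)\ge\alpha(1+dx)(1-\theta^{L_j})$. Substituting the definitions gives
$$\alpha^2(1+dx)^2=(1+dx)\Big(1+\frac{\omega^2}{x(1+x)}\Big)\ge\chi_d(\omega).$$
Also, $\sum_j(1-\theta^{L_j})^2\ge N-2d/(1-\theta)\ge N-2d(1+\omega)$. Lemma 3.2 yields the claim.

**Estimates.** The function minimized in $\chi_d$ equals
$$1+d\Big(x+\frac{\omega^2}{1+x}\Big)+\frac{\omega^2}{x(1+x)},$$
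and $\inf_{x>0}\big(x+\frac{\omega^2}{1+x}\big)=H(\omega)$. This gives the lower estimate and the limit. For the upper estimate, take $x=\min\{\omega^2,\omega\}$. Then $x\le H(\omega)$ and $\omega^2\le x(1+x)$. ∎

## C Consequences for the Reduction: Proofs

### C.1 Proof of Lemma 5.1

Let $p$ attain $\Psi$.

**(a)** For $t\in(0,1)$, take $g_n=1-t$ and $\kappa_n=tp_n$. Since $s_n\le\kappa_n$, these are admissible. Their cost is at most $G^2N/(1-t)+W^2\Psi/t$. Minimize over $t$.

**(b)** Let $\tau=\varphi^{-2}$ and $\bar p_n=\sum_{m\text{ child of }n}p_m$. Set
$$g_n=p_n+\tau^2\bar p_n,\qquad\frac1{\kappa_n}=\frac1{(1-\tau^2)p_n}-\frac1{p_n+\bar p_n}>0.$$
Backward induction gives $g_n+S_n=p_n+\bar p_n$, and $s_n=(1-\tau^2)p_n$ at non-roots. Every child $m$ of $j$ satisfies $\pi(m)\le j<m$, so
$$C_j\le p_j+\sum_{\pi(m)\le j<m}p_m\le1.$$

With $t=\bar p_n/p_n$, the cost of a non-root and its incoming edge is
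$$\frac{G^2}{p_n}\Big(\frac{(1-\tau^2)t}{(1+\tau^2t)(1+t)}+\frac1{1-\tau^2}\Big)\le\frac{G^2}{p_n}\Big(\frac{1-\tau}{1+\tau}+\frac1{1-\tau^2}\Big)=\frac{\varphi G^2}{p_n}.$$
The inequality uses $(1+\tau^2t)(1+t)\ge(1+\tau)^2t$. A root costs at most $G^2/p_n$. Sum over $n$.

**(c)** The program defining $\Psi$ is convex and strictly feasible. Its KKT multipliers $\mu_j\ge0$ vanish on slack constraints and satisfy $p_n^{-2}=\sum_{j=\pi(n)}^n\mu_j$. Multiplying by $p_n$ and summing gives $\sum_j\mu_j=\Psi$.

We use linear losses, so the player may be assumed deterministic. Let $x_n$ be its predictions in order of observation, and set
$$c_n=Gp_n\sum_{j=\pi(n)}^n\xi_j.$$
The vectors $\xi_1,\dots,\xi_{j-1}$ determine every $x_n$ with $\pi(n)\le j$. Choose $\xi_j$ of norm $\sqrt{\mu_j}$ orthogonal to the following vectors:

- $\sum_{n:\ \pi(n)\le j\le n}p_nx_n$;
- $\sum_{i<j}\xi_i$;
- $\sum_{i=\pi(n)}^{j-1}\xi_i$, for each $n$ with $\pi(n)<j\le n$.

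There are at most $\nu_{j-1}+2<k$ of them. Then $\|c_n\|=G$ and $\sum_n\langle c_n,x_n\rangle=0$. Moreover, $\sum_nc_n=G\sum_j\xi_j$ has norm $G\sqrt\Psi$. The regret is $GR\sqrt\Psi$. ∎

### C.2 Proofs of Theorem 5.2 and Corollary 5.3

The first inequality of Theorem 5.2 is (R3). The second follows from Theorem 4.1 and Lemma 5.1.

For the last claim, take fixed delay one, so that $\lambda_n=1$ for $n\ge2$. Corollary 4.4 gives $\mathcal V=GR\sqrt{3T-2}$. Running separate copies of gradient descent on odd and even rounds, as in Weinberger and Ordentlich (2002), gives $\mathcal V^{\rm del}\le GR\sqrt{2T}$. Let $T\to\infty$.

For Corollary 5.3, use the conductances of Lemma 5.1(a) with loss bound $kM/\delta$ and weight $G$. Lemma 4.2 holds for every realized loss sequence. By (R4), the expected regret is at most
$$GR\sqrt\Psi+\frac{RkM\sqrt T}{\delta}+\frac{6GR\delta T}r.$$
Take $\delta^2=kMr/(6G\sqrt T)$ and use $2\sqrt6<5$. If this $\delta$ exceeds $r$, the claimed bound exceeds the trivial bound $2GRT$. ∎

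### C.3 Proofs of Theorem 5.4 and Corollary 5.5

We couple $\mathcal A$ to adaptive projected gradient descent. On any vectors $b_n$, the latter has regret at most $D\big(2\sum_n\|b_n\|^2\big)^{1/2}$ (Orabona, 2019, Chapter 4). Its iterates $z_n$ are our predictions.

**Simulation.** After round $n$ we know $|Z_n|=\nu_n-\nu_{n-1}+1$. Request that many predictions from $\mathcal A$. They are the points $x_m$ with $m\in Z_n$, although their indices are not yet known. The point $x_n$ is the oldest unanswered prediction of group $Z_{n-\lambda_n}$.

Let $q_m$ be the unit vector along $z_{\pi(m)}-x_m$, and let $q_m'$ be the unit vector along $z_m-x_m$. Use zero when the difference vanishes. Give $\mathcal A$ the feedback $-(q_n+q_n')/2$ for $x_n$. Give gradient descent the vector
$$b_n=c_n+Wq_n'+W\sum_{m\in Z_n}q_m.$$
Both vectors are computable after round $n$, and $\mathcal A$ experiences the schedule of $\lambda$.

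**Regret.** The terms involving $u$ and the $q$'s cancel in the identity
$$\sum_n\langle b_n,z_n-u\rangle-W\sum_n\langle q_n+q_n',x_n-u\rangle=\sum_n\langle c_n,z_n-u\rangle+W\sum_n\big(\|z_n-x_n\|+\|z_{\pi(n)}-x_n\|\big).$$
By the triangle inequality, the right side is at least $\mathfrak R(u)$.

Put $\zeta^2=\sum_n|Z_n|^2\ge N$. Since $\|b_n\|\le G+W(1+|Z_n|)$, the two regret guarantees give
$$\mathfrak R(u)\le2W\mathcal R_{\mathcal A}(\lambda)+\sqrt2D\big(G\sqrt N+2W\zeta\big).\tag{7}$$

To bound $\zeta$, give all predictions in each $Z_j$ one common random unit loss, directed either way along a diameter, independently across groups. These predictions precede all feedback from their group, so $\mathcal A$ has expected loss zero. Khintchine's inequality $\mathbb E|\sum_j\pm t_j|\ge\|t\|/\sqrt2$ (Szarek, 1976) yields $\mathcal R_{\mathcal A}(\lambda)\ge D\zeta/(2\sqrt2)$. Together with (7) and $\zeta\ge\sqrt N$, this proves Theorem 5.4.

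For Corollary 5.5, the lower bound follows from Theorem 4.3 and Corollary 4.5. If $W\le G$, apply Theorem 5.4 to the algorithm in (R3). If $W\ge G$, apply (R2) with $\eta_n=D/\big(\sum_{m\le n}(G^2+2GW\nu_m)\big)^{1/2}$, which gives $\frac32D\sqrt{G^2N+2GW\Lambda}$. ∎

### C.4 Proof of Theorem 5.6

Put $d=L^2$. Corollary 4.5 gives $\Phi\le2N(1+dW^2)=4N$, so $\mathcal V\le2\sqrt N$.

As long as their iterates are interior, both algorithms follow $z_{n+1}=z_n-\eta_nc_n$. For P-FTRL, this follows by subtracting consecutive optimality conditions.

**Case $\eta_{N/2}\le1/(4d)$.** Use $c_n=1$ in the $2d$ rounds after $N/2$, and zero otherwise. The iterates stay in $[-1/2,0]$. The regret against $-1$ is at least $d$.

**Case $\eta_{N/2}>1/(4d)$.** In the first $N/2=4dL$ rounds, use $c_n=\mp1/(4d\eta_n)$ to move the iterate from $0$ to $1/2$ and back, $L$ times. Use zero losses afterwards.

Each trip contains at least $2d$ rounds with $|z_n-z_{n-d}|=1/4$. The penalty is therefore at least $WLd/2=d/2$. Moreover, $c_nz_n\ge(z_n^2-z_{n+1}^2)/(2\eta_n)$. These terms have a nonnegative sum, because $1/\eta_n$ is non-decreasing and $z_1=z_{N/2+1}=0$. The regret against $0$ is at least $d/2=N^{2/3}/8$. ∎

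### C.5 Proof of Theorem 5.7

Let the roots be $t_0=1$ and $t_i=3i-1$ for $1\le i\le L$. Rounds $3i$ and $3i+1$ have the parents $t_{i-1}$ and $t_i$, one each, in either order. The sequence $\nu$ does not depend on these orders, and $\nu_j\le3$.

**Known lags.** Take $g_n=1/4$. Every non-root is a leaf, so $s_n\le1/4$ and $C_j\le1$ for any $\kappa$. Letting $\kappa_n\to\infty$ gives $\Phi\le4G^2N$.

**Hidden lags.** Choose the orders by independent fair coins, and use nonzero losses only at the roots. Coin $i$ is independent of everything revealed before round $3i$. Hence
$$\mathbb E\|z_{3i}-z_{\pi(3i)}\|=\tfrac12\mathbb E\big(\|z_{3i}-z_{t_{i-1}}\|+\|z_{3i}-z_{t_i}\|\big)\ge\tfrac12\mathbb E\|z_{t_i}-z_{t_{i-1}}\|.$$
Treat the coins as internal randomness. Then $(z_{t_i})$ is a randomized player for the game with $L+1$ rounds and switching weight $W/2$, and its expected regret there is at most that of the original player.

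By Corollary 4.4, that game has
$$\Phi>2G\sum_{i=1}^L\min\{W/2,iG\}\ge GWL/2.$$
Theorem 4.1 provides fixed losses and a comparator with expected regret at least $R\sqrt{GWL/2}$. Some outcome of the coins attains this bound. ∎
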